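\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ud{\mathrm{d}}
\def\B{\mathsf{B}}
\def\C{\mathsf{C}}
\DeclareMathOperator{\esc}{esc}

\begin{document}

\title{Selling an Asset before a Drawdown Default:\\ Attainable Distributions and Trailing Stops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which payoff distributions can be attained by selling an asset whose price is a one-dimensional diffusion and whose default is driven by the price and its running maximum. The asset can default at a barrier that rises with the maximum, and at an intensity that increases with it. We give a necessary and sufficient condition for attainability. It contains the theorem of Jin and Sturm, where the barrier and the intensity are both zero. Their scaled mean is replaced by a convex budget functional, and every distribution within the budget is produced by a trailing stop. If the asset can survive forever, a second condition decides whether the position can be closed in finite time. For intensities that depend on the price alone we give both conditions by explicit formulas. Examples show that neither finitely many moment conditions nor the convex order can replace them.
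\end{abstract}

\section{Introduction}

We study the sale of a defaultable asset by an investor who names the payoff distribution she wants. This way of stating preferences is the \textit{distribution builder} of Sharpe, Goldstein and Blythe \cite{SGB00}, which Carr and Sturm \cite{CS26} applied to the timing of a sale. For a price process
\begin{equation}\label{eq:sde}
\ud R_t=a(R_t)\,\ud t+\sigma(R_t)\,\ud W_t,\qquad R_0=r_0>0,
\end{equation}
it leads to the Skorokhod embedding problem, solved for diffusions in \cite{AY79,PP01,CH04}.

Jin and Sturm \cite{JS26} added ruin at the first hitting time of zero. Let $S$ be the scale function with $S(r_0)=0$, let $\rho$ be the upper end of the state space, and put $m^\mu=\int S\,\ud\mu$. Their Theorem~3 states that $\mu$ is attainable if and only if $m^\mu=0$, or $m^\mu<0$ and $S(\rho)=\infty$.

In that model default costs nothing when it occurs, because the price is already zero. In practice an asset can fail while its price is positive, and the danger often depends on how far the price has fallen from its peak $M_t=\max_{s\le t}R_s$. We therefore let the asset lose its value when $R_t$ falls to a barrier $w(M_t)$, and also at an intensity $k(R_t,M_t)$, where $w$ and $k$ are nondecreasing in the maximum. This covers absolute and relative drawdown limits, price-dependent intensities, and intensities that grow with the drawdown. We ask three questions.
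\begin{itemize}
\item[\textbf{A.}] Which payoff distributions can a selling rule produce?
\item[\textbf{B.}] Does one simple class of rules produce all of them?
\item[\textbf{C.}] When can the rule be chosen so that sale or default occurs in finite time?
\end{itemize}

Theorem~\ref{thm:main} answers all three. A distribution $\mu$ can be produced exactly when $\B(\mu)\le1$, for a \textit{budget} $\B$ built from solutions of linear ordinary differential equations. It is then produced by a trailing stop, an order whose stop level is a nondecreasing function of $M$. If default is certain, nothing more is needed for \textbf{C}. Otherwise the answer is a second inequality, $\C(\mu)\ge1$. For $k=k(x)$, Theorem~\ref{thm:closed} gives formulas for both conditions, and $w=k=0$ returns the theorem of Jin and Sturm.

The closest other work is that of Acciaio, Cox and Huesmann \cite{ACH}. They prove a duality for constrained Brownian embeddings, and they decide feasibility under a drawdown constraint by comparison with the Az\'ema--Yor embedding. In their problem every path must stop before the constraint is violated, so the target is the whole law of the stopped process. Here the target prescribes how much mass defaults, but not at which prices. Rost's theorem \cite{Ros71}, applied to the killed process $(R,M)$, describes the attainable \textit{joint} laws through all excessive functions. It yields our criterion when the barrier is constant and $k=k(x)$, but in general it leaves the law of $M$ to be found. Optimal stopping of a given reward has been studied with a maximum-dependent barrier by Egami and Oryu \cite{EO}, and with a drawdown-dependent discount rate by Rodosthenous and Zhang \cite{RZ}, who found trailing stops among the optimal rules.

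Our trailing stops are stopping times of Az\'ema--Yor type, and our test processes are piecewise versions of the martingales in \cite{AY79}. For finitely many atoms we choose the stop by an extremal argument in the manner of Root \cite{Roo69}. The main new step is that, if this stop misses the target, its boundary determines a budget inequality that the target violates.

Section~\ref{sec:embed} sets up the model and proves the general criterion. Section~\ref{sec:closed} treats price-dependent intensities, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Two proofs are postponed to the appendices.

\section{Embedding of a measure before a drawdown default}\label{sec:embed}

Let $R$ be a non-explosive weak solution of \eqref{eq:sde} on $I=(\ell,\rho)$, in a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume that $\sigma^2>0$ and that $(1+|a|)/\sigma^2$ is locally integrable on $I$. Write $H_y$ for the hitting time of $y$. Intervals such as $[0,\rho]$ are regarded as compact also when $\rho=\infty$. Since $S(R)$ is a time-changed Brownian motion, the following hold almost surely.
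\begin{itemize}
\item[(F1)] If $R$ never hits a given $y\in(\ell,r_0)$, then $S(\rho)<\infty$ and $R_t\to\rho$. On this event we put $R_\infty=M_\infty=\rho$.
\item[(F2)] After a finite stopping time $T$, the process immediately visits both sides of $R_T$. In particular, for fixed $m$ there is no $t$ with $R_t<M_t=m$.
\end{itemize}

\begin{ass}\label{ass}
The barrier $w:[r_0,\rho)\to I\cap[0,\infty)$ is nondecreasing and right-continuous, with $w(m)<m$. The intensity $k:I\times[r_0,\rho)\to[0,\infty)$ is Borel and nondecreasing in its second argument, and each $k(\cdot,m)/\sigma^2$ is locally integrable on $I$.
\end{ass}

Put $w_0=w(r_0)$. With a standard exponential variable $\mathcal E$ independent of $\mathcal F_\infty$, the default time $\zeta$ is given by
\[
\tau_w=\inf\{t:R_t\le w(M_t)\},\quad A_t=\int_0^tk(R_s,M_s)\,\ud s,\quad \zeta=\tau_w\wedge\inf\{t:A_t>\mathcal E\}.
\]
A stopping time $\tau\le\infty$ pays $Y_\tau=R_\tau$ if $\tau\le\zeta$ and $\tau<\infty$, and $Y_\tau=0$ otherwise. As in \cite{JS26}, a sale at the moment the barrier is reached is allowed. With $\Sigma_\tau=\{\tau\le\tau_w,\ \tau<\infty\}$, the law of $Y_\tau$ restricted to $(0,\rho)$ is the \textit{sale measure}
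\[
\pi^\tau(\ud x)=\E\bigl[e^{-A_\tau};\ \Sigma_\tau,\ R_\tau\in\ud x\bigr].
\]
The probability that the position is never closed is $\esc(\tau)=\P(\tau\wedge\zeta=\infty)$. A probability measure $\mu$ on $[0,\rho)$ is \textit{attainable} if $Y_\tau\sim\mu$ and $\esc(\tau)=0$ for some $\tau$. For $w=k=0$ this is the definition in \cite{JS26}.

A \textit{boundary} is a nondecreasing right-continuous function $\eta$ on $[r_0,\rho)$ with $w_0\le\eta(m)\le m$. Put $T_\eta=\inf\{t\ge0:R_t\le\eta(M_t)\}$, and note that $R_{T_\eta}=\eta(M_{T_\eta})$ when $T_\eta<\infty$. A \textit{trailing stop} with boundary $\eta\ge w$ is a stopping time $\tau\in\{T_\eta,\infty\}$ of the filtration of $R$ that equals $T_\eta$ on $\{T_\eta<\tau_w\}$. So the order is always executed, except that on the default barrier itself the seller may waive it.

An \textit{$m$-solution} is a function $h$ on $I$ with locally absolutely continuous derivative and
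\[
\tfrac12\sigma^2h''+ah'=k(\cdot,m)h\quad\text{a.e.}
\]
Then $e^{-\int_0^tk(R_s,m)\ud s}h(R_t)$ is a local martingale. In the coordinate $S$ the equation reads $h_{SS}=c_mh$, where $c_m=2k(\cdot,m)/(\sigma S')^2\ge0$. Convexity always refers to this coordinate. A solution is convex where it is positive. Hence a nonzero solution has at most one zero, where it changes sign, and there is exactly one $m$-solution with given values at two points.

Let $\psi_m$ be the $m$-solution with $\psi_m(w(m))=0$ and $\psi_m(m)=1$. It is increasing. For $r_0<s<\rho$, let $\varphi_{m,s}$ be the $m$-solution equal to $1$ at $r_0$ and to $0$ at $s$. Its slope at $r_0$ is negative and increases with $s$, so the limit $\varphi_{m,\rho}$ exists and is an $m$-solution. For $s\le\rho$, the function $\varphi_{m,s}$ is positive and nonincreasing on $(\ell,s)$. If $S(\rho)<\infty$, convexity gives $\varphi_{m,\rho}(\rho-)=0$.

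\begin{lemma}\label{lem:comp}
Let $h$ be an $m$-solution that is nonnegative on an interval $J$, and let $\tilde h$ be an $\tilde m$-solution with $\tilde m\ge m$. Suppose $y<z$ lie in $J$, $\tilde h(y)\le h(y)$ and $\tilde h(z)=h(z)$. Then $\tilde h\le h$ on $[y,z]$ and $\tilde h\ge h$ on $J\cap[z,\rho)$. If $\tilde h(y)=h(y)$, then also $\tilde h\ge h$ on $J\cap(\ell,y]$.
\end{lemma}

\begin{proof}
The difference $d=\tilde h-h$ satisfies $d_{SS}\ge c_{\tilde m}d$ on $J$. Such a function is convex where it is positive, so it is nonpositive between any two points at which it is nonpositive. This gives the first claim. Suppose $d(z')<0$ for some $z'>z$ in $J$, and let $u$ be the $\tilde m$-solution with $u(y)=0$ and $u(z')=d(z')$. The same principle applied to $d-u$ gives $d(z)\le u(z)<0$, a contradiction. The last claim is symmetric.
\end{proof}

A \textit{grid} $\Delta$ is a sequence $r_0=m_0<\dots<m_L<m_{L+1}=\rho$. We write $w_i=w(m_i)$ and $J_i=[w_i,m_{i+1})$, and $i(m)=i$ for $m\in[m_i,m_{i+1})$. The \textit{frozen model} has barrier $w_{i(m)}$ and intensity $k(x,m_{i(m)})$. It satisfies Assumption~\ref{ass}, and its objects carry a superscript $\Delta$. Clearly $A^\Delta\le A$ and $\tau_w^\Delta\ge\tau_w$.

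Let $p(s)=\P(H_s<\zeta)$ for $r_0\le s<\rho$, and $p(\rho)=p(\rho-)$. By (F1) and non-explosion, $p(\rho)=\P(\zeta=\infty)$. Optional stopping gives
\begin{equation}\label{eq:pfrozen}
1/p^\Delta(s)=\psi_{m_0}(m_1)\cdots\psi_{m_{i-1}}(m_i)\,\psi_{m_i}(s),\qquad i=i(s).
\end{equation}
The next lemma is proved in Appendix~\ref{app:A}. Formula \eqref{eq:p} is a version of Lehoczky's formula \cite{Leh77}; see also \cite{SV}.

\begin{lemma}\label{lem:approx}
\begin{itemize}
\item[\textup{(i)}] If boundaries $\eta_n$ converge to a boundary $\eta$ on a dense set, then $T_{\eta_n}\to T_\eta$ almost surely.
\item[\textup{(ii)}] Let $\Delta_n$ be increasing grids with dense union, and mark their frozen models by a superscript $n$. Almost surely, $\tau_w^n\to\tau_w$ and $e^{-A^n}\to e^{-A}$ uniformly on $[0,\infty]$. Moreover, $p^n\to p$ uniformly on $[r_0,\rho]$, and
\begin{equation}\label{eq:p}
p(s)=\exp\Bigl(-\int_{r_0}^s\psi_m'(m)\,\ud m\Bigr).
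\end{equation}
\end{itemize}
\end{lemma}

We can now define the functional that replaces the scaled mean.

\begin{definition}
A \emph{ladder} $h$ consists of a grid and, for $0\le i\le L$, an $m_i$-solution $h_i$ that is nonnegative on $J_i$, such that $h_0(r_0)=1$ and $h_i(m_i)=h_{i-1}(m_i)$ for $i\ge1$. The \emph{budget} of a finite measure $\mu$ is
\[
\B(\mu)=\sup_h\int_{(0,\rho)}P_h\,\ud\mu,\qquad\text{where}\quad P_h(x)=\min\{h_i(x):x\in J_i\},\quad\min\emptyset=\infty.
\]
\end{definition}

For a ladder $h$, the process
\begin{equation}\label{eq:N}
N_t=e^{-A^\Delta_t}h_{i(M_t)}(R_t)
\end{equation}
is a local martingale between consecutive times $H_{m_i}$ and is continuous at these times. So it is a local martingale, and it is nonnegative up to $\tau_w^\Delta$. Part (ii) of the next lemma uses the classical supporting-line argument of optimal stopping; compare \cite{DK03}.

\begin{lemma}\label{lem:dual}
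\begin{itemize}
\item[\textup{(i)}] For every ladder and every stopping time, $\E[e^{-A_\tau}h_{i(M_\tau)}(R_\tau);\Sigma_\tau]\le1$. In particular $\B(\pi^\tau)\le1$.
\item[\textup{(ii)}] Consider a frozen model, bounded Borel functions $G_i$ on $J_i$, and the value $\alpha=\sup_\tau\E[e^{-A_\tau}G_{i(M_\tau)}(R_\tau);\Sigma_\tau]\ge0$. There is a ladder on its grid with $\alpha h_i\ge G_i$ on $J_i$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from optional sampling for $N$, because $A\ge A^\Delta$ and $R_\tau\in J_{i(M_\tau)}$ on $\Sigma_\tau$.

For (ii), let $V_i$ be the value when $(R,M)$ starts at $(m_i,m_i)$. Fix $i$. Put $G=G_i^+$ on $J_i$, and $G(m_{i+1})=V_{i+1}$ if $i<L$. Then $V_i\ge G(m_i)$. For $y<m_i<z$ in the domain of $G$, the seller can wait until $R$ leaves $(y,z)$. Hence the $m_i$-solution that agrees with $G$ at $y$ and $z$ is at most $V_i$ at $m_i$.

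Parametrize the $m_i$-solutions $u$ with $u(m_i)=V_i$ by their slope $\beta$ at $m_i$. The conditions $u(y)\ge G(y)$ and $u(z)\ge G(z)$ have the form $\beta\le\beta_y$ and $\beta\ge\beta_z$. By the previous paragraph they cannot both fail, so $\beta_z\le\beta_y$. A slope between $\sup_z\beta_z$ and $\inf_y\beta_y$ gives a solution $u_i\ge G$.

Now set $\tilde h_0=u_0$ and $\tilde h_i=u_i+(\tilde h_{i-1}(m_i)-V_i)\psi_{m_i}$. By induction $\tilde h_i\ge u_i$ on $[w_i,\rho)$. If $\alpha=V_0>0$, take $h=\tilde h/\alpha$. If $\alpha=0$, nonnegativity forces all $\tilde h_i$ to vanish, and any ladder will do.
\end{proof}

The following proposition is the core of the argument.

\begin{proposition}\label{prop:finite}
Consider a frozen model and a measure $\lambda=\sum_j\lambda_j\delta_{x_j}$ with finitely many atoms $x_j\in(w_0,\rho)$, all different from the points $w_i$ and $m_i$. Suppose $\int P_h\,\ud\lambda\le1$ for all ladders on the grid. Then there is a boundary $\eta\ge w$, taking only values $x_j$ and $w_i$, such that $\E[e^{-A_{T_\eta}};R_{T_\eta}=x_j]=\lambda_j$ for all $j$. Wherever $\eta$ differs from $w$, its value is an atom.
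\end{proposition}

\begin{proof}
Choose activation levels $z_j\in[x_j\vee r_0,\rho]$ and put
\[
\xi(m)=\max\{x_j:z_j\le m\},\qquad\eta=\xi\vee w,\qquad\nu_j(z)=\E[e^{-A_{T_\eta}};R_{T_\eta}=x_j],
\]
with $\max\emptyset=-\infty$. Since $R_{T_\eta}$ takes values in a fixed finite set, $\nu$ is continuous in $z$ by Lemma~\ref{lem:approx}(i) and (F1). Lowering $z_j$ does not increase $\nu_l$ for $l\ne j$, because a path that stops at $x_l$ after the change stopped there at the same time before it.

The set of $z$ with $\nu_l(z)\le\lambda_l$ for all $l$ is compact and contains $(\rho,\dots,\rho)$. Fix a point of it that minimizes $\sum_l\arctan z_l$, and write $T=T_\eta$. Suppose that $\nu_j<\lambda_j$ for some $j$. Then $z_j$ cannot be lowered, so $z_j=x_j\vee r_0$. We construct a ladder that violates the hypothesis.

Call $i$ \textit{exposed} if $\xi(m_i)<w_i$, and let $y_i=\eta(m_i)$. The $y_i$ are nondecreasing and $w_i\le y_i<m_i$. We look for a ladder with
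\begin{equation}\label{eq:fit}
h_i(y_i)=0\ \text{ if $i$ is exposed},\qquad h_i(y_i)=h_{i-1}(y_i)\ \text{ if $i\ge1$ is not exposed}.
\end{equation}
Any such ladder satisfies
\begin{equation}\label{eq:touch}
P_h(x)=h_i(x)\qquad\text{whenever } x=\xi(m)>w_i,\ i=i(m).
\end{equation}
Indeed, the indices $l$ with $x\in J_l$ form an interval containing $i$. If $l\le i$ and $x\in J_{l-1}$, then $y_l\le x<m_l$, and Lemma~\ref{lem:comp} gives $h_l(x)\le h_{l-1}(x)$. If $l>i$ and $x\in J_l$, then $\xi(m_l)\ge x\ge w_l$. So $l$ is not exposed and $x\le y_l$, and Lemma~\ref{lem:comp} gives $h_l(x)\ge h_{l-1}(x)$.

\medskip\noindent\textit{Case 1: $x_j>r_0$.} Start from $h_0=\psi_{r_0}$, and define $h_1,\dots,h_L$ by \eqref{eq:fit} and $h_i(m_i)=h_{i-1}(m_i)$. If $h_{i-1}\ge0$ on $[w_{i-1},\rho)$, then $h_i$ is nonnegative at $y_i$ and $m_i$, hence between them. On the rest of $[w_i,\rho)$ it dominates $h_{i-1}$ by Lemma~\ref{lem:comp}. By induction $h$ is a ladder, and $h_i\ge h_0\ge1$ on $[m_i,\rho)$. Since $\xi(x_j)=x_j$, \eqref{eq:touch} gives $P_h(x_j)>0$. Also $T\le H_{x_j}\wedge H_{w_0}<\infty$, so $N$ is bounded up to $T$.

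\medskip\noindent\textit{Case 2: $x_j<r_0$.} Now $\xi\ge x_j>w_0$, so $0$ is not exposed. Let $q$ be the first exposed index, with $q=L+1$ if there is none. Put $h_i=0$ for $i\ge q$ and $h_{q-1}=\varphi_{m_{q-1},m_q}$. For $i=q-1,\dots,1$, let $h_{i-1}$ be the $m_{i-1}$-solution that agrees with $h_i$ at $y_i$ and $m_i$.

We claim that $h_i(y_i)\ge h_i(m_i)>0$ for all $i<q$. This holds for $i=q-1$. If it holds for $i$, then $h_{i-1}$ is positive and convex on $[y_i,m_i]$, with nonpositive slope at $y_i$. It is therefore positive and convex on $(\ell,m_i]$ and nonincreasing on $(\ell,y_i]$. Thus $h_{i-1}(y_{i-1})\ge h_{i-1}(y_i)\ge h_{i-1}(m_i)$, and convexity gives the claim for $i-1$.

After division by $h_0(r_0)$ we have a ladder that satisfies \eqref{eq:fit}, with $h_i>0$ on $J_i$ for $i<q$. If $q\le L$, then $x_j\le\xi(m_q)<w_q$, so $x_j\notin J_i$ for $i\ge q$. Hence $P_h(x_j)>0$. Each $h_i$ is bounded on $J_i$, so $N$ is bounded up to $T$. On $\{T=\infty\}$ we have $N_t\to0$ by (F1), since $h_L$ is a multiple of $\varphi_{m_L,\rho}$.

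\medskip
In both cases, if $T<\infty$ and $R_T$ is not an atom, then $i=i(M_T)$ is exposed and $R_T=y_i$, so $N_T=0$. Optional sampling and \eqref{eq:touch} give
\[
1=\E[N_T]=\sum_lP_h(x_l)\nu_l<\sum_lP_h(x_l)\lambda_l,
\]
contrary to the hypothesis.
\end{proof}

\begin{proposition}\label{prop:general}
Every finite measure $\lambda$ on $(0,\rho)$ with $\B(\lambda)\le1$ is the sale measure of a trailing stop.
\end{proposition}

\begin{proof}
Since $P_h=\infty$ below $w_0$, the measure $\lambda$ is carried by $[w_0,\rho)$. Take grids $\Delta_n$ as in Lemma~\ref{lem:approx} and levels $b_n\uparrow\rho$.

We first discretize $\lambda$. For a ladder on $\Delta_n$, nonnegativity of $h_i$ on both sides of $m_i$ bounds $|h_i'(m_i)|$ by a constant times $h_i(m_i)$. By induction these ladders form a bounded set in a finite-dimensional space. So the functions $P_h$ are uniformly Lipschitz on each of the intervals $[y,z)$ into which the points $w_i,m_i$ cut $[w_0,b_n)$. Divide these intervals into pieces of length at most $1/n$, and move the $\lambda$-mass of each piece to an interior point of it. If the pieces are short enough, no integral $\int P_h\,\ud\lambda$ increases by more than $1/n$. Discard the mass in $[b_n,\rho)$ and divide by $1+1/n$. This gives measures $\lambda^n\to\lambda$ weakly, to which Proposition~\ref{prop:finite} applies. Let $\eta_n$ be the resulting boundaries.

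By Helly's theorem we may assume that $\eta_n$ converges on a dense set to a boundary $\eta$, and $\eta\ge w$ by right-continuity. Write $T_n=T_{\eta_n}$ and $T=T_\eta$. By Lemma~\ref{lem:approx} and (F1),
\[
\Lambda_n=\E\bigl[e^{-A^n_{T_n}};(R_{T_n},M_{T_n})\in\cdot\,\bigr]\ \longrightarrow\ \Lambda=\E\bigl[e^{-A_T};(R_T,M_T)\in\cdot\,\bigr]
\]
weakly on $[w_0,\rho]\times[r_0,\rho]$. We have $\Lambda_n=\gamma_n+\gamma_n'$, where $\gamma_n$ has first marginal $\lambda^n$ and $\gamma_n'$ is carried by the closed set $D=\{x\le w(m)\}\cup\{m=\rho\}$. Passing to a subsequence gives $\Lambda=\gamma+\gamma'$, where $\gamma$ has first marginal $\lambda$ and $\gamma'$ is carried by $D$. So $\theta=\ud\gamma/\ud\Lambda\in[0,1]$ can be chosen equal to $1$ off $D$ and to $0$ at $(\rho,\rho)$. Selling at $T$ with probability $\theta(R_T,M_T)$ gives the sale measure $\lambda$, and a choice arises only on $\{T=\tau_w<\infty\}$.

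To make this choice we use the familiar device of taking the randomness from an early part of the path. Fix $\rho=s_0>s_1>\cdots\downarrow r_0$. Let $F_l$ be the distribution function of $H_{s_l}$ under the normalization of the measure $\E[e^{-A_{H_{s_l}}};\{H_{s_l}\le T\}\cap\cdot\,]$, when this measure is nonzero. It is continuous, because $R_t$ has a density \cite[\S4.11]{IM65}. Put $U=F_l(H_{s_l})$ on $\{s_l\le M_T<s_{l-1}\}$. By (F2) these events cover $\{T=\tau_w<\infty\}$. By the strong Markov property at $H_{s_l}$, on each of them $U$ is uniform and independent of $(R_T,M_T)$ under the weight $e^{-A_T}$. Waiving the sale when $T=\tau_w<\infty$ and $U>\theta(R_T,M_T)$ gives the required trailing stop.
\end{proof}

It remains to control $\esc(\tau)$, which is at most $p(\rho)$. Suppose $p(\rho)>0$ and put
\[
\Pi(x,m)=\psi_m(x)/p(m),\qquad w(m)\le x\le m.
\]
Then $p(\rho)\Pi(x,m)$ is the probability of never defaulting from price $x$ and past maximum $m$. By Assumption~\ref{ass} it is nonincreasing in $m$. The strong Markov property gives
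\begin{equation}\label{eq:esc}
\esc(\tau)=p(\rho)\Bigl(1-\E\bigl[e^{-A_\tau}\Pi(R_\tau,M_\tau);\Sigma_\tau\bigr]\Bigr).
\end{equation}
With the infimum taken over all ladders $h$ and all $\alpha\ge0$, define
\[
\C(\mu)=\inf_{h,\alpha}\Bigl\{\alpha+\int_{(0,\rho)}\max_{i:\,x\in J_i}\bigl[\Pi(x,x\vee m_i)-\alpha h_i(x)\bigr]\,\mu(\ud x)\Bigr\}.
\]
Our main result answers Questions \textbf{A}, \textbf{B} and \textbf{C}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\mu$ be a probability measure on $[0,\rho)$.
\begin{itemize}
\item[\textup{(i)}] There is a stopping time with $Y_\tau\sim\mu$ if and only if $\B(\mu)\le1$. It can then be chosen to be a trailing stop.
\item[\textup{(ii)}] If $\int_{r_0}^\rho\psi_m'(m)\,\ud m=\infty$, then $\mu$ is attainable if and only if $\B(\mu)\le1$, and a trailing stop attains it.
\item[\textup{(iii)}] If the integral is finite and $\mathcal F_0$ carries a uniform variable independent of $R$, then $\mu$ is attainable if and only if $\B(\mu)\le1\le\C(\mu)$.
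\end{itemize}
\end{theorem}

The assumption on $\mathcal F_0$ in (iii) cannot be dropped; see Example~\ref{ex:lens}. For the proof we need a compactness statement. A \textit{randomized} stopping time is a stopping time for the filtration generated by $R$ and an independent uniform variable known at time $0$. Let $\widehat Y_\tau=Y_\tau$ on $\{\tau\wedge\zeta<\infty\}$ and $\widehat Y_\tau=\rho$ otherwise.

\begin{lemma}\label{lem:compact}
The laws of $\widehat Y_\tau$, for randomized $\tau$, form a convex and weakly compact set $\mathcal K$ of probability measures on $[0,\rho]$.
\end{lemma}

\begin{proof}
Convexity is clear. By the Baxter--Chacon theorem \cite{BC77,Mey78}, any sequence of randomized stopping times has a subsequence $(\tau_n)$ and a randomized limit $\tau$ such that $\E Z_{\tau_n}\to\E Z_\tau$ for every bounded $\sigma(R)$-measurable process $Z$ that is continuous on $[0,\infty]$. We may first set $\tau_n=\infty$ on $\{\tau_n>\tau_w\}$, which does not change $\widehat Y_{\tau_n}$. Testing with $Z_t=(t-\tau_w)^+e^{-t}$ then shows $\tau\notin(\tau_w,\infty)$ almost surely. For stopping times with this property and $g\in C[0,\rho]$ with $g(0)=0$, we have $\E g(\widehat Y_\tau)=\E Z_\tau$, where
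\[
Z_t=e^{-A_{t\wedge\tau_w}}g(R_{t\wedge\tau_w})e^{-(t-\tau_w)^+}
\]
is extended continuously to $t=\infty$. Hence $\widehat Y_{\tau_n}\to\widehat Y_\tau$ in law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:dual}(i) together with Proposition~\ref{prop:general}. In part (ii), $p(\rho)=0$ by \eqref{eq:p}, so $\esc(\tau)=0$ for every $\tau$.

We turn to the only if part of (iii). Let $\tau$ attain $\mu$, so that $\B(\mu)\le1$. Fix $h$ and $\alpha$. On $\Sigma_\tau$, with $i=i(M_\tau)$,
\[
\Pi(R_\tau,M_\tau)\le\bigl[\Pi(R_\tau,R_\tau\vee m_i)-\alpha h_i(R_\tau)\bigr]+\alpha h_i(R_\tau),
\]
and the left side vanishes if $R_\tau=0$. Integrate against $e^{-A_\tau}$ over $\Sigma_\tau\cap\{R_\tau>0\}$. The left side gives $1$ by \eqref{eq:esc}, and the last term gives at most $\alpha$ by Lemma~\ref{lem:dual}(i). Thus $\C(\mu)\ge1$.

For the if part, suppose that $\B(\mu)\le1$ and that $\mu$ is not attainable. Then $\mu\notin\mathcal K$, so there is $g\in C[0,\rho]$ with $g(0)=0$ and
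\[
\int g\,\ud\mu>v:=\sup_\tau\E g(\widehat Y_\tau),
\]
where $\tau$ ranges over randomized stopping times. The trailing stop from (i) has $\E g(\widehat Y_\tau)=\int g\,\ud\mu+g(\rho)\esc(\tau)$. So $g(\rho)<0$, and we normalize $g(\rho)=-1/p(\rho)$.

Let $v_n$ be the corresponding supremum in the $n$-th frozen model of Lemma~\ref{lem:approx}. Put $Z_t=e^{-A_{\tau_w}}g^+(R_{\tau_w})$ if $\tau_w\le t$ and $\tau_w<\infty$, and $Z_t=e^{-A_t}g(R_t)$ otherwise. At the barrier the seller can sell or waive, so $v=\sup_\tau\E Z_\tau$, and likewise $v_n=\sup_\tau\E Z^n_\tau$. Since $\tau_w^n\downarrow\tau_w$ and $e^{-A^n}\to e^{-A}$ uniformly, $\sup_{t\le\infty}(Z^n_t-Z_t)^+\to0$ almost surely. Bounded convergence gives $\limsup v_n\le v$.

Applying \eqref{eq:esc} in the frozen model, with $\kappa_n=p^n(\rho)/p(\rho)\to1$, we get
\[
v_n+\kappa_n=\sup_\tau\E\bigl[e^{-A^n_\tau}\bigl(g(R_\tau)+\kappa_n\Pi^n(R_\tau,M_\tau)\bigr);\Sigma^n_\tau\bigr].
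\]
Let $i=i(m)$. By \eqref{eq:pfrozen}, $\Pi^n(x,m)$ equals $\psi_{m_i}(x)/p^n(m_i)$ for $x\le m_i$ and $1/p^n(x)$ for $x\ge m_i$. It therefore differs from $\Pi(x,x\vee m_i)$ by at most $\sup|1/p^n-1/p|\to0$. So the rewards $G_i(x)=g(x)+\Pi(x,x\vee m_i)$ have value $\alpha_n\le v+1+o(1)$ in the frozen model. Lemma~\ref{lem:dual}(ii) gives a ladder with $\Pi(x,x\vee m_i)-\alpha_nh_i(x)\le-g(x)$ on each $J_i$. Consequently $\C(\mu)\le\alpha_n-\int g\,\ud\mu$, which is less than $1$ for large $n$.
\end{proof}

The existence of a closest attainable distribution, shown for ruin at zero in \cite[Theorem~10(i)]{JS26}, carries over when default is certain.

\begin{corollary}
If $p(\rho)=0$, the attainable distributions form a convex and weakly compact set. Every weakly lower semicontinuous discrepancy from a given target has a minimizer in this set, and a trailing stop attains that minimizer.
\end{corollary}

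\begin{proof}
No element of $\mathcal K$ charges $\rho$. Lemma~\ref{lem:dual}(i) applies to randomized stopping times, so $\mathcal K$ is the attainable set by Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Attainability under a price-dependent intensity}\label{sec:closed}

In this section $k=k(x)$, and the barrier is still general. There is now a single differential equation, and we write $\varphi_s=\varphi_{m,s}$, $\varphi=\varphi_\rho$ and $\psi=\psi_{r_0}$. With the convention $w(\rho)=\rho$, define
\begin{align*}
\B_\downarrow(\mu)&=\sup_{r_0<s\le\rho}\int_{(0,w(s))}\varphi_s\,\ud\mu,\\
\B_\uparrow(\mu)&=\sup_{\text{grids}}\ \sum_{i=0}^L\Bigl(\prod_{l<i}\psi_{m_l}(m_{l+1})\Bigr)\int_{[w(m_i),w(m_{i+1}))}\psi_{m_i}\,\ud\mu.
\end{align*}
The first quantity expresses that prices below $w(s)$ can be realized only before the maximum reaches $s$. The second integrates $\mu$ against \textit{sawtooth functions}, which drop to zero at each $w(m_i)$.

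\begin{theorem}\label{thm:closed}
Let $k=k(x)$, and let $\mu$ be a probability measure on $[0,\rho)$ with $\mu((0,w_0))=0$.
\begin{itemize}
\item[\textup{(i)}] $\B(\mu)=\max\{\B_\downarrow(\mu),\B_\uparrow(\mu)\}$.
\item[\textup{(ii)}] In the setting of Theorem~\ref{thm:main}\textup{(iii)}, $\mu$ is attainable if and only if $\B(\mu)\le1$ and
\begin{equation}\label{eq:fin}
\int_{(0,s)}\psi_s\,\ud\mu+p(s)\int_{[s,\rho)}\frac{\ud\mu}{p}\ \ge\ \psi_s(r_0)\qquad\text{for all } s\in[r_0,\rho).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
On any grid, $h_i=\prod_{l<i}\psi_{m_l}(m_{l+1})\,\psi_{m_i}$ is a ladder. By Lemma~\ref{lem:comp}, $h_i\le h_{i-1}$ on $[w_i,m_i]$, so $P_h$ is the sawtooth of the grid. The ladder $(\varphi_s,0)$ with $m_1=s$ has $P_h=\varphi_s\mathbf 1_{[w_0,w(s))}$ on $[w_0,\rho)$, and $\varphi$ alone is a ladder too. Thus $\B\ge\max\{\B_\downarrow,\B_\uparrow\}$.

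Conversely, the proofs of Propositions~\ref{prop:finite} and~\ref{prop:general} use the budget inequality only for the ladders built in Cases 1 and 2. As there is only one equation, \eqref{eq:fit} gives $h_i=h_{i-1}$ at every index that is not exposed. In Case 1, $P_h$ is therefore the sawtooth of the grid formed by $r_0$ and the exposed levels. In Case 2 it is $\varphi_{m_q}\mathbf 1_{[w_0,w(m_q))}$. So a finite measure on $(0,\rho)\cap[w_0,\rho)$ with $\max\{\B_\downarrow,\B_\uparrow\}\le1$ is a sale measure, and hence has $\B\le1$. Homogeneity gives (i). Part (ii) is proved in Appendix~\ref{app:B}.
\end{proof}

\begin{corollary}\label{cor:JS}
Suppose in addition that $w$ is constant. In any filtration, $\mu$ is attainable if and only if $\int_{(0,\rho)}\varphi\,\ud\mu\le1$ and $\int_{(0,\rho)}\psi\,\ud\mu\le1$, with equality in the second condition if $\psi(\rho-)<\infty$. For $w=k=0$ this is \cite[Theorem~3]{JS26}.
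\end{corollary}

\begin{proof}
Every sawtooth equals $\psi$, and only $s=\rho$ contributes to $\B_\downarrow$. Also $p=1/\psi$ and $\Pi(x,m)=\psi(x)$. So the first claim follows from Theorem~\ref{thm:main}(i) and \eqref{eq:esc}. For $w=k=0$ we have $\psi=1-S/S(0)$ and $\varphi=1-S/S(\rho)$. The second condition says that $m^\mu\le0$, with equality if $S(\rho)<\infty$, and it implies the first.
\end{proof}

\section{Examples}\label{sec:ex}

In all examples $r_0=2$ and $S(x)=x-2$.

\paragraph{Constant intensity}
\begin{example}
Let $R=2+W$, $w=0$ and $k=\kappa^2/2$ with $\kappa>0$. By Corollary~\ref{cor:JS}, $\mu$ is attainable if and only if
\[
\int\sinh(\kappa x)\,\mu(\ud x)\le\sinh(2\kappa)\qquad\text{and}\qquad\int_{(0,\infty)}e^{-\kappa x}\,\mu(\ud x)\le e^{-2\kappa}.
\]
The second inequality appears because waiting for a low price is also risky.
\end{example}

\paragraph{A drawdown limit}
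\begin{example}\label{ex:dd}
Let $R=2+W$, $w(m)=m-2$ and $k=0$. Then $\psi_s(x)=(x-s+2)/2$ and $p(s)=e^{-(s-2)/2}$, so default is certain. Consider
\[
\mu=(1-q_1-q_2)\delta_0+q_1\delta_3+q_2\delta_7,\qquad Q=q_1+eq_2>0,\qquad\theta=eq_2/Q.
\]
We claim that $\B(\mu)=Qe^{1/2+\theta}$. Put $s=3+2\theta$. Take grids that are fine on $[2,s]$, jump from $s$ to a level just above $5$, and are fine from there to $7$. In the limit they give
\[
\B_\uparrow(\mu)\ge e^{(s-2)/2}\Bigl(q_1\frac{5-s}2+eq_2\frac{7-s}2\Bigr)=Qe^{1/2+\theta}.
\]
Now place a stop at $3$ once the price has reached $s$, and sell on reaching $7$. This rule sells at $3$ with probability $(1-\theta)e^{-1/2-\theta}$ and at $7$ with probability $\theta e^{-3/2-\theta}$. Its sale measure is $\mu|_{(0,\infty)}/(Qe^{1/2+\theta})$, which proves the reverse inequality.

The frontier $Qe^{1/2+\theta}=1$ is curved, so no finite family of moment conditions describes attainability. The convex order does not describe it either. Here $R_{\tau_w}$ is exponential with mean $2$, and an attainable law satisfies $\int(x-y)^+\mu(\ud x)\le2e^{-y/2}$ for $y\ge0$. The weights $q_1=1/5$ and $q_2=1/(5e)$ pass all these tests, as one sees from the tangents to the right side at $y=2$ and $y=5$. Yet $\B(\mu)=2e/5>1$.
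\end{example}

\paragraph{An asset that may survive forever}
\begin{example}\label{ex:lens}
Keep $w$, $k$ and $\mu$ from Example~\ref{ex:dd}, and let $\ud R=(1+R)(8-R)\,\ud W$ on $(-1,8)$. The budget is unchanged, but $p(\rho)=e^{-3}>0$. Since $\mu$ does not charge $(0,r_0]$, the construction in Appendix~\ref{app:B} uses \eqref{eq:fin} only at $s=r_0$. With initial randomization, $\mu$ is therefore attainable if and only if
\[
Qe^{\theta}\le e^{-1/2}\le Q(1-\theta+e\theta).
\]
This region has nonempty interior, whereas a constant barrier imposes an equality.

Next let $\mu$ have mass $\frac12$ at $2$, mass $\frac12e^{-1/2}$ at $3$, and the rest at $0$. A fair coin choosing between $\tau=0$ and $\tau=H_3$ attains it. Here $\Pi(2,m)<1$ for $m>2$ and $\Pi(3,m)\le e^{1/2}$. So by \eqref{eq:esc} and (F2), every rule that attains $\mu$ has $\P(\tau=0)=\frac12$. This is impossible when $\mathcal F_0$ is trivial.
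\end{example}

\section{Conclusion}\label{sec:conc}

We have characterized the distributions that can be attained before a default whose barrier and intensity increase with the running maximum. A convex budget takes the place of the scaled mean, and trailing stops produce every distribution within it. When the asset can survive forever, the zero-mean condition of the fixed-barrier model becomes a pair of inequalities. The proofs rely on zero recovery and on monotonicity in the maximum. Partial recovery and default mechanisms that depend on calendar time are not covered.

\appendix
\section{Proof of Lemma \ref{lem:approx}}\label{app:A}

\begin{proof}
(i) Write $T_n=T_{\eta_n}$ and $T=T_\eta$. Monotonicity gives $\limsup\eta_n(s_n)\le\eta(m)$ whenever $s_n\to m$, and $\liminf\eta_n(m)\ge\eta(m-)$ for $m>r_0$. If a subsequence of $T_n$ has a finite limit $t$, the first inequality gives $R_t\le\eta(M_t)$. Hence $\liminf T_n\ge T$.

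For the reverse bound it suffices to find, on $\{T<\infty\}$, times $t\downarrow T$ with $M_t>r_0$ and $R_t<\eta(M_t-)$. By (F2) there are times $t\downarrow T$ with $R_t<R_T=\eta(M_T)$. If $R_T<M_T$, then by (F2) $M_T$ is neither $r_0$ nor one of the countably many jump points of $\eta$. If $R_T=M_T$, then $M_t>M_T$ for all $t>T$. In both cases $M_t>r_0$ and $\eta(M_t-)\ge\eta(M_T)$, as required.

(ii) The convergence of $\tau_w^n$ follows from (i). The frozen intensities increase to a limit between $k(x,m-)$ and $k(x,m)$. By Fubini's theorem these two functions agree outside a Lebesgue-null set. Brownian motion and its maximum have a joint density, and $\ud\langle S(R)\rangle_t/\ud t>0$, so $(R,M)$ spends no time in that set. Hence $A^n_t\uparrow A_t$ for all $t\le\infty$, and Dini's theorem gives the uniform convergence of $e^{-A^n}$. Since $H_s\ne\tau_w$, it follows that $p^n(s)\downarrow p(s)$ for $s<\rho$. From $p(\rho)\le p^n(\rho)\le p^n(s)$ we get convergence at $\rho$ as well.

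By \eqref{eq:pfrozen}, $-\log p^n(s)=\int_{r_0}^s(\psi'_{m_{i(m)}}/\psi_{m_{i(m)}})(m)\,\ud m$. For almost every $m$ we have $w(m_{i(m)})\to w(m)$ and $c_{m_{i(m)}}\to c_m$ locally in $L^1$, so the integrand tends to $\psi_m'(m)$. By convexity and the differential equation, the integrand is at most
\[
S'(m)\Bigl(\frac1{S(m)-S(w(m))}+\int_{w_0}^mc_m\,\ud S\Bigr),
\]
which is locally bounded because $w$ is upper semicontinuous. Dominated convergence gives \eqref{eq:p}. So $p$ is continuous, and $p^n\to p$ uniformly by Dini's theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:closed}(ii)}\label{app:B}

\begin{proof}
Let $\tau$ attain $\mu$, fix $s$, and put $u=\E[e^{-A_{H_s}};H_s\le\tau\wedge\tau_w]$. Before $H_s$ the barrier lies where $\psi_s\le0$. Optional sampling at $\tau\wedge\tau_w\wedge H_s$ therefore gives
\[
\psi_s(r_0)\le u+\E\bigl[e^{-A_\tau}\psi_s(R_\tau);\Sigma_\tau,\ M_\tau<s,\ R_\tau>0\bigr].
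\]
As $\esc(\tau)=0$, computing $\P(H_s\le\tau,\ \zeta=\infty)$ at time $H_s$ and at time $\tau$ gives
\[
u=p(s)\,\E\bigl[e^{-A_\tau}\Pi(R_\tau,M_\tau);\Sigma_\tau,\ M_\tau\ge s,\ R_\tau>0\bigr].
\]
The bound $\Pi(R_\tau,M_\tau)\le\Pi(R_\tau,R_\tau\vee s)$ now yields \eqref{eq:fin}.

Conversely, assume $\B(\mu)\le1$ and \eqref{eq:fin}. Let $\lambda=\mu|_{(0,\rho)}$ have mass $\bar v$. We sell the lowest part of $\lambda$ early, until the rest uses up the remaining budget exactly. As $p(\rho)>0$, we have $\varphi(\rho-)=0$ and $\psi\le1/p(\rho)$. So $\chi=\psi/\varphi$ increases from $0$ to $\infty$ on $[w_0,\rho)$.

\medskip\noindent\textit{Step 1: a tight budget.} If $\B(\lambda)=\B_\uparrow(\lambda)=1$, then every $\tau$ with $\pi^\tau=\lambda$ has $\esc(\tau)=0$. Indeed, a sawtooth ladder has $h_L\ge1$ near $\rho$, so Fatou's lemma applied to \eqref{eq:N} gives $\int P_h\,\ud\lambda+\esc(\tau)\le1$.

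This settles the case $\int\varphi\,\ud\lambda=1$. To see it, write $\psi_s=(\psi-\chi(w(s))\varphi)/d_s$, where $0<d_s\le1/p(\rho)$, and multiply \eqref{eq:fin} by $d_s$. Using $\chi(w(s))\varphi\le\psi$ on $[s,\rho)$, we get $\int\psi\,\ud\lambda+\lambda([s,\rho))/p(\rho)^2\ge1$. Letting $s\uparrow\rho$ shows $\B_\uparrow(\lambda)=1$. From now on $\int\varphi\,\ud\lambda<1$.

\medskip\noindent\textit{Step 2: selling the lowest part.} For $0\le v\le\bar v$, let $\lambda_v$ be the lowest part of $\lambda$ of mass $v$, and $\nu_v=\lambda-\lambda_v$. Let $x(v)$ be the left end of the support of $\nu_v$, with $x(\bar v)=\rho$. This function is nondecreasing and right-continuous. Define continuous functions $b$ and $u>0$ by
\[
\chi(b(v))=\frac{1-\int\psi\,\ud\lambda_v}{1-\int\varphi\,\ud\lambda_v},\qquad u(v)=\frac{1-\int\varphi\,\ud\lambda_v}{\varphi(b(v))}.
\]
Then $\tilde\lambda_v=\lambda_v+u(v)\delta_{b(v)}$ satisfies $\int h\,\ud\tilde\lambda_v=h(r_0)$ for every solution $h$. Let $v_*$ be the first $v$ with $x(v)\ge b(v)$, and $s_*=b(v_*)$. The derivative of $\chi(b(v))$ has the sign of $b(v)-x(v)$. So on $[0,v_*]$ the function $b$ increases from $r_0$, the measure $\lambda_v$ is carried by $(0,b(v))$, and $\lambda_{v_*}=\lambda|_{(0,s_*)}$.

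Let $v\le v_*$ and $b=b(v)$. We check that $\B(\tilde\lambda_v)\le1$. In $\B_\downarrow$, the integrals with $s\le b$ are bounded by those of $\lambda$, and those with $s>b$ by $\int\varphi_s\,\ud\tilde\lambda_v=1$. Hence $\int_{[w(s),\rho)}\varphi_s\,\ud\tilde\lambda_v\ge0$ for all $s$. In a sawtooth ladder, $h_i-h_{i-1}$ vanishes at $m_i$ and is nonpositive at $w_i$. So the sawtooth equals $\psi-\sum_{i\ge1}\epsilon_i\varphi_{m_i}\mathbf 1_{[w_i,\rho)}$ with $\epsilon_i\ge0$, and its integral is at most $1$.

Take $\tau$ with $\pi^\tau=\tilde\lambda_v$. The nonnegative supermartingale $e^{-A}\psi(R)$, stopped at $\tau\wedge\tau_w$, starts at $1=\int\psi\,\ud\tilde\lambda_v$. It is therefore the martingale closed by $e^{-A_\tau}\psi(R_\tau)\mathbf 1_{\Sigma_\tau}$. Thus $R\le b$ up to $\tau\wedge\tau_w$, and $\tau\wedge\tau_w\le H_b$ by (F2). Cancelling the sale at $b$ gives a rule that sells $\lambda_v$ and otherwise either defaults or reaches $b$, the latter with probability $u(v)$.

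Put $G(v)=u(v)/p(b(v))$ for $v\le v_*$. For $v>v_*$, redefine $b(v)=x(v)$ and put
\[
G(v)=G(v_*)-\int p^{-1}\,\ud(\lambda_v-\lambda_{v_*}),\qquad u(v)=p(b(v))G(v).
\]
Then $b$ is nondecreasing and $G$ is continuous. Condition \eqref{eq:fin} at $s_*$ says that $G(\bar v)\le0$, so $v_*<\bar v$. If $v>v_*$ and $G(v)\ge0$, extend the rule for $v_*$ as follows. Draw an independent level from the sub-probability measure $(\lambda_v-\lambda_{v_*})(\ud x)/(p(x)G(v_*))$, and sell when it is first hit. This rule sells $\lambda_v$ and, for $v<\bar v$, reaches $b(v)$ unsold and before default with probability $u(v)$.

\medskip\noindent\textit{Step 3: the remainder.} Let $v<\bar v$, and let a superscript $b=b(v)$ refer to the model restarted at $(b,b)$. Suppose $v\le v_*$, and let $s\ge b$ with $s>r_0$. If $\nu_v$ charges $(0,w(s))$, then $\lambda_v$ is carried by that interval, and
\[
\int_{(0,w(s))}\varphi_s\,\ud\nu_v\le1-\int\varphi_s\,\ud\lambda_v=u(v)\varphi_s(b).
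\]
Taking $s=b$ shows that $\nu_v$ is carried by $[w(b),\rho)$; for $b=r_0$ this holds by assumption. Taking $s>b$ shows $\B^b_\downarrow(\nu_v)\le u(v)$. If instead $v>v_*$, then $\nu_v$ is carried by $[b,\rho)$, so $\B^b_\downarrow(\nu_v)\le\bar v-v\le\B^b_\uparrow(\nu_v)$.

Put $\beta(v)=\B^{b(v)}_\uparrow(\nu_v)/p(b(v))$ and $\beta(\bar v)=0$. This function is nonincreasing. Indeed, let $v<v'$, so that $\nu_{v'}\le\nu_v$. Prefixing a sawtooth that starts at $b(v')$ with a fine grid from $b(v)$ multiplies it by a factor that tends to $p(b(v))/p(b(v'))$, by \eqref{eq:pfrozen} and Lemma~\ref{lem:approx}.

We have $\beta(0)\le1=G(0)$ and $\beta(\bar v)\ge G(\bar v)$. Since $\beta$ is nonincreasing and $G$ is continuous, $v_1=\sup\{v:\beta(v)\le G(v)\}$ satisfies $\beta(v_1)=G(v_1)$. If $v_1=\bar v$, then $G(\bar v)=0$ and the random level in Step 2 is drawn with probability one, so that rule attains $\mu$. Otherwise $u(v_1)>0$, and $\nu_{v_1}/u(v_1)$ has $\B^b_\downarrow\le\B^b_\uparrow=1$ at $b=b(v_1)$. Follow the rule of Step 2 until $H_b$, and then the trailing stop that Proposition~\ref{prop:general} provides for this measure. By Step 1 the combined rule attains $\mu$.
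\end{proof}

\begin{thebibliography}{99}
\bibitem{ACH} B. Acciaio, A. M. G. Cox and M. Huesmann, \textit{Model-independent pricing with insider information: a Skorokhod embedding approach}, arXiv:1610.09124.
\bibitem{AY79} J. Az\'ema and M. Yor, \textit{Une solution simple au probl\`eme de Skorokhod}, S\'eminaire de Probabilit\'es XIII, Springer, 1979, 90--115.
\bibitem{BC77} J. R. Baxter and R. V. Chacon, \textit{Compactness of stopping times}, Z. Wahrsch. Verw. Gebiete 40 (1977), 169--181.
\bibitem{CS26} P. Carr and S. Sturm, \textit{When to sell an asset? A distribution builder approach}, arXiv:2608.18783.
\bibitem{CH04} A. M. G. Cox and D. G. Hobson, \textit{An optimal Skorokhod embedding for diffusions}, Stochastic Process. Appl. 111 (2004), 17--39.
\bibitem{DK03} S. Dayanik and I. Karatzas, \textit{On the optimal stopping problem for one-dimensional diffusions}, Stochastic Process. Appl. 107 (2003), 173--212.
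\bibitem{EO} M. Egami and T. Oryu, \textit{Explicit solutions for optimal stopping of maximum process with absorbing boundary that varies with it}, arXiv:1509.08203.
\bibitem{IM65} K. It\^o and H. P. McKean, \textit{Diffusion Processes and Their Sample Paths}, Springer, 1965.
\bibitem{JS26} S. Jin and S. Sturm, \textit{Optimal selling of defaultable assets using the distribution builder}, arXiv:2608.21716.
\bibitem{Leh77} J. P. Lehoczky, \textit{Formulas for stopped diffusion processes with stopping times based on the maximum}, Ann. Probab. 5 (1977), 601--607.
\bibitem{Mey78} P.-A. Meyer, \textit{Convergence faible et compacit\'e des temps d'arr\^et d'apr\`es Baxter et Chacon}, S\'eminaire de Probabilit\'es XII, Springer, 1978, 411--423.
\bibitem{PP01} J. L. Pedersen and G. Peskir, \textit{The Az\'ema--Yor embedding in non-singular diffusions}, Stochastic Process. Appl. 96 (2001), 305--312.
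\bibitem{RZ} N. Rodosthenous and H. Zhang, \textit{When to sell an asset amid anxiety about drawdowns}, arXiv:2006.00282.
\bibitem{Roo69} D. H. Root, \textit{The existence of certain stopping times on Brownian motion}, Ann. Math. Statist. 40 (1969), 715--718.
\bibitem{Ros71} H. Rost, \textit{The stopping distributions of a Markov process}, Invent. Math. 14 (1971), 1--16.
\bibitem{SV} P. Salminen and P. Vallois, \textit{Drawdowns of diffusions}, arXiv:2411.18374.
\bibitem{SGB00} W. F. Sharpe, D. G. Goldstein and P. W. Blythe, \textit{The distribution builder: a tool for inferring investor preferences}, preprint, 2000.
\end{thebibliography}

\end{document}
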